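# Galerkin scale splitting with inexact solves and a sharp Pythagorean inequality for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-step scale splitting (DSS) iteration for $(W+iT)x=b$, with $W$ and $T$ symmetric positive definite, can diverge under any fixed positive inner tolerance. We prove that a Galerkin version converges at a dimension-independent rate for every relative inner energy error $\eta<1$, provided its parameters stay in a fixed compact subset of $(0,\infty)$. As $\eta\to1$, the worst-case number of steps to accuracy $\varepsilon$ has exact order $(1-\eta)^{-2}\log(1/\varepsilon)$. The main tool is a two-sided Pythagorean inequality for $N$ successive Galerkin corrections of a sectorial matrix, with the best constants for every $N$ and every sector angle. It also gives sharp spectral-norm bounds for the triangular factors of sectorial matrices. For arbitrary nested Galerkin projections of norm at most $\Gamma$ in Hilbert space, it gives the optimal quasi-orthogonality exponent $\frac2\pi\arccos\frac1\Gamma$.

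*Keywords:* Complex linear system; Inexact iteration; Unconditional convergence; Quasi-orthogonality; LU factorization

## 1. Introduction

We study the iterative solution of

$$\mathscr Ax=b,\qquad \mathscr A=W+iT\in\mathbb C^{n\times n},\tag{1.1}$$

where $W$ and $T$ are real symmetric. In the main case both are positive definite. Systems of this kind arise in damped vibration, optical tomography and implicit time stepping; see [1,2].

Many methods reduce (1.1) to real positive definite systems. They include the MHSS and PMHSS iterations [1,3] and the scale splitting iteration [4]. Zheng, Huang and Peng [5] combined two scale splitting steps with reciprocal parameters, as did Salkuyeh [6]. In residual form their scheme reads as follows.

**Method 1.1** (*The DSS iteration method*). *Given $x_0\in\mathbb C^n$ and $\alpha>0$, compute for $k=0,1,\dots$*

$$\begin{cases}x_{k+\frac12}=x_k+(\alpha-i)(\alpha W+T)^{-1}(b-\mathscr Ax_k),\\ x_{k+1}=x_{k+\frac12}+(\alpha^{-1}-i)(\alpha^{-1}W+T)^{-1}(b-\mathscr Ax_{k+\frac12}).\end{cases}$$

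For positive definite $W$ and $T$, this iteration converges for every $\alpha>0$ if the real systems are solved exactly. Inner iterations are suggested in [5], and inexact variants are tested in [7]. However, no fixed positive inner tolerance preserves unconditional convergence, and residual minimization can stagnate when the inner solves are crude (Section 4).

We therefore combine the computed directions by a Galerkin condition. Flexible projection methods of this type are well established [8,9]. For a Hermitian positive definite system, directions of relative energy error $\eta$ reduce the error by the factor $\eta$ per step, and this cannot be improved [10]. The analysis rests on the Pythagorean identity for successive Galerkin corrections $d_1,\dots,d_N$, which fails for (1.1).

The closest substitute is due to Feischl [11]. By estimating LU factors, he proved $\sum\|d_k\|^2\le CN^{1-\delta}\|\sum d_k\|^2$ with some $\delta>0$ for uniformly inf-sup stable problems, and he deduced linear convergence of adaptive finite element methods. Sublinear bounds for chains of projections go back to McCarthy and Schwartz [12], and lower bounds of power type appear in [13,14]. We know of no earlier upper bound with the optimal exponent. For Gaussian elimination on (1.1), the entrywise growth factor is well understood [15–17], but it does not determine the spectral norms of the factors.

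In this paper we find the best constants in the Pythagorean inequality for sectorial matrices. For positive definite $W$ and $T$ the result implies

$$\frac1{4\sqrt N}\sum_{k=1}^N\|d_k\|_{W+T}^2\le\Big\|\sum_{k=1}^Nd_k\Big\|_{W+T}^2\le\frac{9\sqrt N}4\sum_{k=1}^N\|d_k\|_{W+T}^2,$$

and both powers of $N$ are optimal. As a consequence, the Hermitian worst-case step count $(1-\eta)^{-1}$ becomes exactly $(1-\eta)^{-2}$ in order.

Section 2 describes the method, proves the inequality and the convergence theorem, and shows that both are sharp. Section 3 treats triangular factors and general matrices. Section 4 gives examples, and Section 5 contains concluding remarks.

## 2. The Galerkin scale splitting iteration method

Write $\operatorname{Re}A=(A+A^*)/2$, $\operatorname{Im}A=(A-A^*)/(2i)$ and $\|x\|_M^2=x^*Mx$. The Loewner order is denoted by $\preceq$, the coordinate vectors by $u_k$, and the vector of ones by $\mathbf 1$.

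Each half-step of Method 1.1 moves along $(\alpha_kW+T)^{-1}r$, where $r$ is the current residual and $\alpha_k$ alternates between $\alpha$ and $1/\alpha$. The Galerkin scale splitting (GSS) method computes these directions inexactly and keeps them.

**Method 2.1** (*The GSS iteration method*). *Let $x_0\in\mathbb C^n$, $0\le\eta<1$ and $\mathcal V_0=\{0\}$. For $k=0,1,\dots$, put $r_k=b-\mathscr Ax_k$ and choose a real $\alpha_k$ such that $M_k=\alpha_kW+T$ is positive definite. Compute any $p_k$ with*

$$\|p_k-M_k^{-1}r_k\|_{M_k}\le\eta\,\|M_k^{-1}r_k\|_{M_k}.\tag{2.1}$$

*Set $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{p_k\}$, and determine $x_{k+1}\in x_0+\mathcal V_{k+1}$ by*

$$v^*(b-\mathscr Ax_{k+1})=0\qquad\text{for all }v\in\mathcal V_{k+1}.$$

The inner solver may be nonlinear and may change at every step. For instance, one preconditioned steepest descent step from zero, with preconditioned condition number $\kappa_0$, satisfies (2.1) with $\eta=(\kappa_0-1)/(\kappa_0+1)$. To *restart* the method is to take the current iterate as $x_0$ and discard the subspace.

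Throughout, $0<\gamma<\pi/2$ and $\theta=2\gamma/\pi$. A complex matrix $A$, not necessarily symmetric, is *$\gamma$-sectorial* if $H=\operatorname{Re}A$ is positive definite and $|\operatorname{Im}x^*Ax|\le\tan\gamma\;x^*Hx$ for all $x$. Then $H^{-1/2}AH^{-1/2}$ is normal, with eigenvalues $1+it$, $|t|\le\tan\gamma$. Hence

$$|y^*Ax|\le\sec\gamma\,\|x\|_H\|y\|_H,\qquad \|x\|_H\le\|Ax\|_{H^{-1}}\le\sec\gamma\,\|x\|_H.\tag{2.2}$$

To analyze Method 2.1 we assume that, for some real $\beta$ and some $\kappa\ge1$,

$$A=(\beta-i)\mathscr A\ \text{ is $\gamma$-sectorial},\qquad \frac{\lambda_{\max}(H^{-1}M_k)}{\lambda_{\min}(H^{-1}M_k)}\le\kappa\quad\text{for all }k.\tag{2.3}$$

Here $H=\beta W+T$ and $\operatorname{Im}A=\beta T-W$. Since $H$ is positive definite, all the Galerkin problems are uniquely solvable. Assumption (2.3) covers two important cases.

- If $W$ and $T$ are positive definite and $\alpha_k\in[1/\kappa,\kappa]$, it holds with $\beta=1$ and $\gamma=\pi/4$.
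- If $T$ is positive definite, $W$ is indefinite and $\alpha_k=0$, it holds with $\beta=0$, $\kappa=1$ and $\tan\gamma=\rho(T^{-1}W)$.

Our constants are the values at $\sigma=\pm\gamma$ of

$$\Lambda_N(\sigma)=\prod_{j=1}^{\lfloor N/2\rfloor}\left(\frac{\sin\frac{(2j-1)\pi+2\sigma}{2N}}{\sin\frac{(2j-1)\pi}{2N}}\right)^{2}.$$

They come from a quadrature rule which, like the DSS method, pairs two mirror-image complex scalings.

**Lemma 2.1.** *Let $N\ge1$, $m=\lfloor N/2\rfloor$ and $|\sigma|<\pi/2$. Put $\omega=ie^{-i\sigma}$, $t_j=((2j-1)\pi+2\sigma)/N$ and $\zeta_j=e^{it_j}$. There are $a_1,\dots,a_m>0$ such that every polynomial $f$ of degree less than $N$ satisfies*

$$f(0)=\frac{f(1)}{\Lambda_N(\sigma)}+\sum_{j=1}^ma_j\big(\omega f(\zeta_j)+\bar\omega f(\bar\zeta_j)\big).\tag{2.4}$$

*Moreover,*

$$N^{\theta}\le\Lambda_N(\gamma)\le(1+\theta)^2N^{\theta},\qquad(1-\theta)^2N^{-\theta}\le\Lambda_N(-\gamma)\le N^{-\theta}.\tag{2.5}$$

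**Proof.** Let $\nu=2m+1-N\in\{0,1\}$ and

$$q(z)=\prod_{j=1}^m(z^2-2z\cos t_j+1),\qquad g(z)=\frac{(1+z)^\nu}{z(z-1)q(z)}.$$

We have $q(1)=\prod_j4\sin^2(t_j/2)$. For $\sigma=0$ we have $q(z)=(z^N+1)/(z+1)^{1-\nu}$, so $q(1)=2^\nu$. Therefore $q(1)=2^\nu\Lambda_N(\sigma)$ in general, and the residues of $g$ at $0$ and $1$ are $-1$ and $1/\Lambda_N(\sigma)$.

Differentiation gives

$$\zeta_jq'(\zeta_j)=2i\,\zeta_j^m\,\Pi_j\sin t_j,\qquad\Pi_j=\prod_{l\ne j}(2\cos t_j-2\cos t_l).\tag{2.6}$$

Since $0<t_1<\dots<t_m<\pi$, the sign of $\Pi_j$ is $(-1)^{j-1}$. Also $e^{-iNt_j/2}=(-1)^j\omega$. So the residue of $g$ at $\zeta_j$ is

$$-\frac{(2\cos(t_j/2))^\nu\,e^{-iNt_j/2}}{4\,\Pi_j\sin(t_j/2)\sin t_j}=a_j\omega\qquad\text{with }a_j>0,$$

and the residue at $\bar\zeta_j$ is its conjugate. As $f(z)g(z)=O(z^{-2})$ at infinity, the residues of $fg$ sum to zero. This is (2.4).

The function $\log\Lambda_N$ is concave on $(-\pi/2,\pi/2]$ and vanishes at $0$. It equals $\log N$ at $\pi/2$, because $\prod_{j=1}^{N-1}2\sin(j\pi/N)=N$. Comparison with the line through these two points gives $\Lambda_N(\gamma)\ge N^\theta$ and $\Lambda_N(-\gamma)\le N^{-\theta}$.

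Since $(\sin t)/t$ decreases on $(0,\pi)$,

$$\Lambda_N(\gamma)\le\prod_{j=1}^m\Big(1+\frac\theta{2j-1}\Big)^2,\qquad\Lambda_N(-\gamma)\ge\prod_{j=1}^m\Big(1-\frac\theta{2j-1}\Big)^2.$$

For $j\ge2$, Bernoulli's inequality yields

$$\Big(1+\frac\theta{2j-1}\Big)^{-2}\ge\Big(1-\frac\theta{2j-1}\Big)^2\ge\Big(\frac{2j-2}{2j-1}\Big)^{2\theta}\ge\Big(\frac{2j-3}{2j-1}\Big)^\theta.$$

The product of the last terms over $2\le j\le m$ telescopes and is at least $N^{-\theta}$. This proves the other two bounds. □

**Theorem 2.2** (*Pythagorean inequality*). *Let $A$ be $\gamma$-sectorial, let $H=\operatorname{Re}A$, and let $d_1,\dots,d_N$ satisfy $d_j^*Ad_k=0$ for $j<k$. Then*

$$\Lambda_N(-\gamma)\sum_{k=1}^N\|d_k\|_H^2\le\Big\|\sum_{k=1}^Nd_k\Big\|_H^2\le\Lambda_N(\gamma)\sum_{k=1}^N\|d_k\|_H^2.\tag{2.7}$$

*For every $N$ and $\gamma$, both constants are best possible.*

**Proof.** The polynomial $f(z)=\sum_{j\ge k}(d_j^*Ad_k)z^{j-k}$ has degree less than $N$, and

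$$\operatorname{Re}f(0)=\sum_k\|d_k\|_H^2,\qquad\operatorname{Re}f(1)=\Big\|\sum_kd_k\Big\|_H^2.$$

For $|z|=1$ we have $f(z)=d(z)^*Ad(z)$ with $d(z)=\sum_kz^{-k}d_k$. Thus $|\operatorname{Im}f|\le\tan\gamma\operatorname{Re}f$ on the unit circle.

The real parts of $\omega f$ and $\bar\omega f$ are $\sin\sigma\operatorname{Re}f\mp\cos\sigma\operatorname{Im}f$. On the circle they are nonnegative for $\sigma=\gamma$ and nonpositive for $\sigma=-\gamma$. Taking real parts in (2.4) gives (2.7). Equality cases are constructed in Lemma 2.4. □

The scalar step in this proof belongs to the theory of maximal polynomial ranges [18], and we claim no priority for it. Its limit as $\gamma\to\pi/2$ is Fejér's bound for nonnegative trigonometric polynomials. The derivative $\Lambda_N'(0)=\frac2N\sum_{j\le N/2}\cot\frac{(2j-1)\pi}{2N}$ is Szegő's constant for conjugate polynomials [19]. The same constant compares the Hermitian and skew-Hermitian parts of a nilpotent matrix [20].

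We now turn to convergence. Let $e_k=\mathscr A^{-1}b-x_k$, and for nonzero $p$ and $r$ define

$$\psi_M(p,r)=\frac{|p^*r|^2}{\|p\|_M^2\,\|r\|_{M^{-1}}^2}.$$

This is the squared cosine of the $M$-angle between $p$ and $M^{-1}r$. Hence some multiple of $p$ satisfies (2.1) if and only if $\psi_{M_k}(p,r_k)\ge1-\eta^2$. Since $r_k$ is a multiple of $Ae_k$, assumption (2.3) gives

$$\kappa^{-1}\psi_H(p,Ae_k)\le\psi_{M_k}(p,r_k)\le\kappa\,\psi_H(p,Ae_k).\tag{2.8}$$

**Theorem 2.3.** *Assume (2.3), let $0\le\eta<1$, and put $\delta=\kappa^{-1}(1-\eta^2)\cos^4\gamma$. For all $k\ge0$ and $N\ge1$, the GSS iterates satisfy*

$$\|e_{k+N}\|_H^2\le\frac{\|e_k\|_H^2}{(1+N\delta)\,\Lambda_{N+1}(-\gamma)}\le\frac{\|e_k\|_H^2}{(1-\theta)^2\,\delta\,(N+1)^{1-\theta}}.\tag{2.9}$$

*In particular, the $H$-norm of the error is at least halved in every $N$ steps if*

$$N+1\ge\Big(\frac4{(1-\theta)^2\delta}\Big)^{1/(1-\theta)}.$$

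*The same reduction holds per cycle if the method is restarted every $N$ steps.*

**Proof.** We may assume $e_{k+N}\ne0$. Put $d_j=x_j-x_{j-1}\in\mathcal V_j$. The Galerkin conditions give $Ae_j\perp\mathcal V_j$ and $Ad_j\perp\mathcal V_{j-1}$. So Theorem 2.2 applies to the $N+1$ vectors $d_{k+1},\dots,d_{k+N},e_{k+N}$, whose sum is $e_k$:

$$\sum_{j=k}^{k+N-1}\|d_{j+1}\|_H^2+\|e_{k+N}\|_H^2\le\frac{\|e_k\|_H^2}{\Lambda_{N+1}(-\gamma)}.\tag{2.10}$$

For $j\le l$ we have $e_j-e_l\in\mathcal V_l$, so $\|e_l\|_H^2\le|e_l^*Ae_l|=|e_j^*Ae_l|$. By (2.2),

$$\|e_l\|_H\le\sec\gamma\,\|e_j\|_H.\tag{2.11}$$

Next, $p_j\in\mathcal V_{j+1}$ gives $p_j^*Ae_j=p_j^*Ad_{j+1}$. From (2.1), (2.8) and (2.2),

$$\frac{1-\eta^2}\kappa\le\psi_H(p_j,Ae_j)\le\sec^2\gamma\,\frac{\|d_{j+1}\|_H^2}{\|e_j\|_H^2}.$$

With (2.11), this shows that each term of the sum in (2.10) is at least $\delta\|e_{k+N}\|_H^2$. The first inequality in (2.9) follows. The second follows from (2.5) and $1+N\delta\ge(N+1)\delta$. For a restart cycle, use (2.9) with $k=0$. □

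To show that Theorems 2.2 and 2.3 are sharp, we construct extremal matrices. Let $J=\operatorname{diag}((-1)^k)_{k=1}^N$.

**Lemma 2.4.** *Let $N\ge1$ and $\sigma\in\{\gamma,-\gamma\}$. There is a real, unit lower triangular, $\gamma$-sectorial matrix $X$ of order $N$ with*

$$(\operatorname{Re}X)\mathbf 1=\Lambda_N(\sigma)\mathbf 1.$$

*If $N$ is even, then also $(\operatorname{Re}X)J\mathbf 1=\Lambda_N(-\sigma)J\mathbf 1$ and $XJX=J$, and all eigenvalues of $(\operatorname{Re}X)^{-1}\operatorname{Im}X$ equal $\pm\tan\gamma$.*

Thus $A=X$ and $d_k=u_k$ give equality on the corresponding side of (2.7).

**Proof.** Keep the notation of Lemma 2.1. Put $m'=N-m$, and for $1\le j\le m'$ let

$$s_j=\frac{(2j-1)\pi-2\sigma}N,\qquad w_j=e^{is_j}.$$

The points $\zeta_1,\dots,\zeta_m,\bar w_1,\dots,\bar w_{m'}$ are the $N$ distinct roots of $z^N=-e^{2i\sigma}$. The vectors $v(z)=(z^{-1},\dots,z^{-N})^T$ at these points are therefore mutually orthogonal.

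All $s_j$ lie in $(0,\pi)$, except possibly $s_{m'}=\pi-2\sigma/N\ne\pi$ when $N$ is odd. In that case $s_{m'-1}+s_{m'}<2\pi$ if $m'>1$. Hence $\cos s_1>\dots>\cos s_{m'}$, the $2m'$ points $w_j,\bar w_j$ are distinct, and $(2\cos(s_j/2))^{1-\nu}/\sin s_j>0$ for every $j$.

Consider

$$\tilde g(z)=\frac{(1+z)^{1-\nu}}{z\prod_{j=1}^{m'}(z^2-2z\cos s_j+1)}.$$

We have $2m'-(1-\nu)=N$ and $e^{-iNs_j/2}=(-1)^{j-1}\bar\omega$. The calculation in (2.6) then shows that the residue of $\tilde g$ at $w_j$ is $-ic_j\bar\omega$ with $c_j>0$. For $1\le k\le N-1$, the function $z^k\tilde g(z)$ is regular at $0$ and is $O(z^{-2})$ at infinity. Its residues sum to zero, which means that

$$\bar\omega\sum_{j=1}^{m'}c_jw_j^k\in\mathbb R,\qquad1\le k\le N-1.\tag{2.12}$$

Rescale the $c_j$ to have sum one, and set

$$P=\sum_{j=1}^{m'}c_j\,v(\bar w_j)v(\bar w_j)^*,\qquad\text{so that}\quad P_{kl}=\sum_jc_jw_j^{k-l}.$$

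Let $X$ be unit lower triangular with $X_{kl}=2\bar\omega P_{kl}\sin\sigma$ for $k>l$. It is real by (2.12). Since $\operatorname{Re}\omega=\sin\sigma$, we have $\operatorname{Re}(\omega X)=P\sin\sigma$, and by conjugation $\operatorname{Re}(\bar\omega X)=\bar P\sin\sigma$. Thus

$$\operatorname{Re}X=\tfrac12(P+\bar P),\qquad\operatorname{Im}X=\tfrac12\tan\sigma\,(\bar P-P).\tag{2.13}$$

Both $P$ and $\bar P$ are positive semidefinite. Their sum is definite, because the $2m'\ge N$ Vandermonde vectors $v(w_j),v(\bar w_j)$ span $\mathbb C^N$. So $X$ is $\gamma$-sectorial.

For $A=X$ and $d_k=u_k$, the polynomial in the proof of Theorem 2.2 equals $v(z)^*Xv(z)$ on the unit circle. As $Pv(\zeta_j)=0$,

$$\operatorname{Re}\big(\omega f(\zeta_j)\big)=\operatorname{Re}\big(\bar\omega f(\bar\zeta_j)\big)=0.\tag{2.14}$$

By (2.4), $\mathbf 1^T(\operatorname{Re}X)\mathbf 1=N\Lambda_N(\sigma)$. Inequality (2.7), applied to multiples of the $u_k$, gives $\Lambda_N(-\gamma)I\preceq\operatorname{Re}X\preceq\Lambda_N(\gamma)I$. So $\mathbf 1$ has an extreme Rayleigh quotient and is an eigenvector.

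Now let $N$ be even. Then $\{\bar w_j\}=\{-\zeta_j\}$. The rule (2.4) for $-\sigma$ has nodes $w_j$ and scaling $-\bar\omega$. Apply it to $f(-z)$. By (2.14) the sum again has zero real part, so $\operatorname{Re}f(-1)=N\Lambda_N(-\sigma)$. This gives the claim for $J\mathbf 1$.

Since $Jv(z)=v(-z)$, the matrix $J$ maps the range of $P$ onto its kernel. Hence $PJP=\bar PJ\bar P=0$. By (2.13), $X=\bar\xi P+\xi\bar P$ with $\xi=(1+i\tan\sigma)/2$, so

$$XJX=|\xi|^2(PJ\bar P+\bar PJP).$$

This matrix is Hermitian and lower triangular with diagonal $J$, so it equals $J$.

Finally, $\ker P$ and $\ker\bar P$ have dimension $N/2$ and intersect trivially. By (2.13), $(\operatorname{Re}X)^{-1}\operatorname{Im}X$ acts on them as $\tan\sigma$ and $-\tan\sigma$, respectively. □

**Theorem 2.5.** *Fix $\beta\in\mathbb R$, $\kappa\ge1$ and $0\le\eta<1$. Let $N\ge2$ be an even integer with*

$$N^{1-\theta}\le\frac{\cos^4\gamma}{2\kappa(1-\eta^2)}.\tag{2.15}$$

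*For each statement below there are a system (1.1), with $A=(\beta-i)\mathscr A$ $\gamma$-sectorial, and an initial guess with $e_0\ne0$, such that for every parameter sequence obeying (2.3) some inner solves obeying (2.1) produce the stated behavior.*

(a) *For a prescribed integer $L\ge1$, the GSS iterates satisfy $\|e_k\|_H\ge\frac12\,2^{-k/(2N)}\|e_0\|_H$ for all $k\le LN$.*

(b) *For a prescribed restart length $\ell<\big((1-\theta)^2/2\big)^{1/\theta}N$, the restarted GSS iteration diverges.*

*If $\beta=1$ and $\gamma<\pi/4$, then $W$ and $T$ are positive definite.*

**Proof.** Let $X$ be given by Lemma 2.4 with $\sigma=-\gamma$, and put $\lambda=\Lambda_N(-\gamma)\le N^{-\theta}$.

There is an invertible $S$ with $S^*XS=\operatorname{diag}(1\pm i\tan\gamma)$. The change of variables $x=S\tilde x$ preserves the Galerkin conditions, the $H$-norms and $\psi_H(p,Ae)$. Dividing this diagonal matrix by $\beta-i$ gives a matrix of the form (1.1). For $\beta=1$, the diagonal entries of $W$ and $T$ are $(1\pm\tan\gamma)/2$, which proves the last assertion.

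We may therefore work with $A$ equal to $X$ or to a direct sum of copies of $X$. By (2.8), it suffices to supply directions $p$ with $\psi_H(p,Ae_k)\ge\kappa(1-\eta^2)$.

(a) Take $L+1$ copies of $X$, indexed by $l=0,\dots,L$, and let the $l$-th block of $e_0$ be $2^{-l/2}\mathbf 1$. At step $k$ use the direction $u_{k+1}$. Since $A$ is lower triangular, $e_k$ is obtained from $e_0$ by setting the first $k$ entries to zero. Thus

$$2^{-l}N\lambda\le\|e_{lN}\|_H^2\le2^{1-l}N\lambda.$$

Let $lN\le k<(l+1)N$. Then $u_{k+1}^*Ae_k=2^{-l/2}$ and $\|u_{k+1}\|_H=1$. By (2.2) and (2.11), $\|Ae_k\|_{H^{-1}}\le\sec^2\gamma\,\|e_{lN}\|_H$. Hence, by (2.15),

$$\psi_H(u_{k+1},Ae_k)\ge\frac{\cos^4\gamma}{2N\lambda}\ge\kappa(1-\eta^2).$$

For $k\le LN$, block $\lceil k/N\rceil$ of the error is still unchanged. So

$$\|e_k\|_H^2\ge2^{-k/N-1}N\lambda\ge2^{-k/N-2}\|e_0\|_H^2.$$

(b) Take $A=X$ and $e_0=\mathbf 1$, and use the directions $u_1,\dots,u_\ell$. They are admissible by the estimate in (a). With $y=u_1+\dots+u_\ell$ we have $e_\ell=\mathbf 1-y$. Using $H\mathbf 1=\lambda\mathbf 1$ and (2.7),

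$$\|e_\ell\|_H^2=N\lambda-2\ell\lambda+\|y\|_H^2\ge\|e_0\|_H^2+\ell\big(\Lambda_\ell(-\gamma)-2\lambda\big).$$

By (2.5) and the assumption on $\ell$, we have $\Lambda_\ell(-\gamma)\ge(1-\theta)^2\ell^{-\theta}>2\lambda$. So $\|e_\ell\|_H=\varrho\|e_0\|_H$ with $\varrho>1$.

It remains to repeat the cycle. By Lemma 2.4, $H^{-1/2}XH^{-1/2}=I+\Omega\tan\gamma$, where $\Omega$ is real, skew-symmetric and $\Omega^2=-I$. The real orthogonal matrices commuting with $\Omega$ form the unitary group of $\mathbb C^{N/2}$, which is transitive on spheres. As $e_\ell$ is real, there is a real $Q$ with $Q^TXQ=X$ and $e_\ell=\varrho Qe_0$.

The matrix $Q$ preserves the Galerkin conditions, the $H$-norms and $\psi_H(p,Ae)$. After $j$ cycles use the directions $Q^ju_1,\dots,Q^ju_\ell$. By induction $e_{j\ell}=\varrho^jQ^je_0$, and the iteration diverges. □

For the class treated in [5], the upper and lower bounds combine as follows.

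**Corollary 2.6.** *Fix $\kappa\ge1$ and a sequence $\alpha_k\in[1/\kappa,\kappa]$, for example the DSS sequence $\alpha,1/\alpha,\alpha,\dots$. If $W$ and $T$ are positive definite and $0\le\eta<1$, then*

$$\|e_{k+N}\|_{W+T}^2\le\frac{16\kappa}{(1-\eta^2)\sqrt{N+1}}\,\|e_k\|_{W+T}^2.$$

*Take the worst case over all such systems, of all orders, and over all inner solves obeying (2.1). For $\eta$ sufficiently close to $1$ and $0<\varepsilon\le1/4$, the number of steps needed to reduce $\|e_0\|_{W+T}$ by the factor $\varepsilon$ is*

$$\Theta\big((1-\eta)^{-2}\log(1/\varepsilon)\big).$$

*The smallest restart length that guarantees convergence is $\Theta((1-\eta)^{-2})$. The implied constants and the threshold for $\eta$ depend only on $\kappa$.*

**Proof.** The upper bounds are Theorem 2.3 with $\beta=1$ and $\gamma=\pi/4$.

For the lower bounds, let $N$ be the largest even integer strictly below $(8\kappa(1-\eta^2))^{-2}$. Then (2.15) is strict at $\gamma=\pi/4$, so it also holds for slightly smaller $\gamma$. By Theorem 2.5(a) with large $L$, at least $2N\log_2(1/(2\varepsilon))$ steps can be necessary. By Theorem 2.5(b), with $\gamma$ close enough to $\pi/4$, every restart length $\ell<N/64$ can give divergence. □

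## 3. Triangular factors and general matrices

Gaussian elimination is the Galerkin method on nested coordinate subspaces. Theorem 2.2 therefore compares the complex factor of $\mathscr A$ with the real Cholesky factor of $\beta W+T$ that scale splitting uses in its place.

**Theorem 3.1.** *Let $A$ be $\gamma$-sectorial with $H=\operatorname{Re}A$. Let $A=LDU$ be its block factorization without pivoting, with $N$ diagonal blocks of any sizes and with $L$ and $U$ unit block triangular. Put $G=(\operatorname{Re}D)^{1/2}U$. Then*

$$\Lambda_N(-\gamma)\,G^*G\preceq H\preceq\Lambda_N(\gamma)\,G^*G,$$

*and consequently*

$$\|G\|_2^2\le\frac{\|H\|_2}{\Lambda_N(-\gamma)},\qquad\|G^{-1}\|_2^2\le\Lambda_N(\gamma)\,\|H^{-1}\|_2.\tag{3.1}$$

*For every even $N$, some complex symmetric $\gamma$-sectorial matrix of order $N$, with scalar pivots and $H=I$, attains both bounds in (3.1).*

**Proof.** The leading principal submatrices of $A$ are sectorial, hence nonsingular, so the factorization exists. The matrix $U^{-*}AU^{-1}=U^{-*}LD$ is sectorial and block lower triangular with block diagonal $D$. In particular $\operatorname{Re}D$ is positive definite.

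Given $x$, split $Ux=y_1+\dots+y_N$ into block components and put $d_k=U^{-1}y_k$. Then $d_j^*Ad_k=0$ for $j<k$, $\sum d_k=x$ and $\sum\|d_k\|_H^2=\|Gx\|_2^2$. Theorem 2.2 gives the inequalities.

For even $N$, take $X$ from Lemma 2.4 with $\sigma=\gamma$. Let $\Delta=\operatorname{diag}(i^k)$ and $Y=\Delta^*X\Delta$. Since $\Delta^2=J$ and $XJX=J$, we have $Y\bar Y=I$. Define the unit lower triangular matrix $F=\exp(\frac12\log Y)$ by the terminating power series. Then $\bar F=F^{-1}$ and

$$FF^T=(F^T)^*\,Y\,F^T.$$

So $FF^T$ is complex symmetric and $\gamma$-sectorial.

Let $R^TR$ be the real Cholesky factorization of $\operatorname{Re}(FF^T)$, and put $A=R^{-T}FF^TR^{-1}$. Then $H=I$, $G=F^TR^{-1}$ and $A=G^*YG$. Taking Hermitian parts gives $(GG^*)^{-1}=\Delta^*(\operatorname{Re}X)\Delta$. The extreme eigenvalues of this matrix are $\Lambda_N(\pm\gamma)$. □

For positive definite $W$ and $T$ and $A=(1-i)\mathscr A$, this gives $\|G\|_2^2\le4\sqrt N\,\|W+T\|_2$. Letting $\gamma$ increase to $\pi/4$ in the extremal example shows that the order $\sqrt N$ cannot be lowered.

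If no real combination of $W$ and $T$ is definite, no scaling makes $\mathscr A$ sectorial. The inequality then survives, up to a constant, whenever the Galerkin projections $E_k$ onto the nested subspaces exist and are uniformly bounded. Such projections satisfy $E_jE_k=E_{\min(j,k)}$, and the next theorem uses nothing else about them.

Its proof is a triangular version of the Helson–Szegő argument [21]. We use the finite case of Arveson's distance formula [22]. It states that the spectral-norm distance from $B\in\mathbb C^{N\times N}$ to the lower triangular matrices is the largest norm of the corner blocks $(B_{jl})_{j\le k<l}$, $1\le k<N$.

**Theorem 3.2.** *Let $0=E_0,E_1,\dots,E_N=I$ be operators on a complex Hilbert space with $E_jE_k=E_{\min(j,k)}$ and $\|E_k\|\le\Gamma$, where $\Gamma>1$. Put*

$$\gamma=\arccos\frac1\Gamma,\qquad\theta=\frac{2\gamma}\pi,\qquad\chi=\frac{1+\sin\gamma}{1-\sin\gamma}.$$

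*For every $x$, the vectors $d_k=(E_k-E_{k-1})x$ satisfy*

$$\frac{(1-\theta)^2}{\chi N^\theta}\sum_{k=1}^N\|d_k\|^2\le\|x\|^2\le\chi(1+\theta)^2N^\theta\sum_{k=1}^N\|d_k\|^2.\tag{3.2}$$

*For all scalars with $|\epsilon_k|\le1$,*

$$\Big\|\sum_{k=1}^N\epsilon_k(E_k-E_{k-1})\Big\|\le\chi\,\frac{1+\theta}{1-\theta}\,N^\theta.\tag{3.3}$$

*For every $\Gamma>1$ the exponent $\theta$ is optimal in all three estimates, even for Galerkin projections of complex symmetric matrices.*

**Proof.** We may discard zero vectors $d_k$, since this only decreases $N$. The remaining vectors are linearly independent, so their Gram matrix $C$ is positive definite.

Let $y\in\mathbb C^N$ be supported on the first $k$ coordinates and $y'$ on the others. The bound on $E_k$ gives $\|y\|_C\le\Gamma\|y+ty'\|_C$ for all $t\in\mathbb C$. Minimizing over $t$ yields

$$|y^*Cy'|\le\sin\gamma\,\|y\|_C\|y'\|_C.$$

Factor $C=R^*R=S^*S$, with $R$ upper and $S$ lower triangular. The matrix $R^{-1}$ preserves supports of the first kind, and $S^{-1}$ preserves those of the second kind. So all corner blocks of $B=R^{-*}CS^{-1}$ have norm at most $\sin\gamma$. By Arveson's formula, there is a lower triangular $B_0$ with $\|B-B_0\|_2\le\sin\gamma$.

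The matrix $Z=R^*B_0S$ is lower triangular and satisfies

$$|y^*Zy-y^*Cy|\le\sin\gamma\;y^*Cy\qquad\text{for all }y.$$

The disc with center $1$ and radius $\sin\gamma$ lies in the sector $|\arg z|\le\gamma$. Hence $Z$ is $\gamma$-sectorial, and

$$(1-\sin\gamma)C\preceq\operatorname{Re}Z\preceq(1+\sin\gamma)C.$$

Apply (2.7) to $Z$ and the coordinate vectors, and use (2.5). This proves (3.2). The upper bound in (3.2) for $\sum\epsilon_kd_k$, followed by the lower bound for $x$, proves (3.3).

For optimality, let $N$ be even and take the extremal matrix $A$ of Theorem 3.1. Let $E_k$ be its Galerkin projection onto the first $k$ coordinates. Since $\|E_kx\|_2^2\le|(E_kx)^*Ax|$, estimate (2.2) gives $\|E_k\|_2\le\sec\gamma=\Gamma$.

The vectors $d_k=G^{-1}\Delta^*u_k$ satisfy $d_j^*Ad_k=X_{jk}$, and the first $k$ of them span the first $k$ coordinates. So $d_k$ is a unit vector in the range of $E_k-E_{k-1}$. By Lemma 2.4 and (2.5),

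$$\Big\|\sum_kd_k\Big\|_2^2=N\Lambda_N(\gamma)\ge N^{1+\theta},\qquad\Big\|\sum_k(-1)^kd_k\Big\|_2^2=N\Lambda_N(-\gamma)\le N^{1-\theta}.$$

Thus no smaller exponent is possible in (3.2) or (3.3). □

In the setting of [11] one may take $\Gamma$ to be the ratio of the continuity constant to the uniform inf-sup constant. The extremal matrix has norm $\Gamma$ and coercivity constant one. So $\frac2\pi\arccos\frac1\Gamma$ is also the best quasi-orthogonality exponent in terms of that ratio. Estimate (3.3) gives the optimal exponent in the McCarthy–Schwartz inequality [12,14].

## 4. Examples

The following examples are analytic. The first two explain the Galerkin condition in Method 2.1, and the third applies Theorem 2.3 to a test problem of [5].

**Example 1** (*Inexact DSS can diverge*). Fix $\alpha>0$ and $\eta>0$, and let $n=1$, $W=1$, $T=\mu>0$. An inner solve obeying (2.1) is $\xi$ times the exact one, with $|\xi-1|\le\eta$. The first half-step of Method 1.1 then multiplies the error by $1-\xi(1+iy)$, where $y=(\alpha\mu-1)/(\alpha+\mu)$.

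For a suitable $\xi$, this factor has modulus $|y|+\eta|1+iy|\ge(1+\eta)|y|$. The same holds for the second half-step, with $1/\alpha$ in place of $\alpha$. A full step can therefore multiply the modulus of the error by at least

$$(1+\eta)^2\left|\frac{(\alpha\mu-1)(\mu-\alpha)}{(\alpha+\mu)(1+\alpha\mu)}\right|,$$

which exceeds one for small $\mu$.

**Example 2** (*Residual minimization can stagnate*). Let $1/\sqrt2<\eta<1$, and choose $\gamma<\pi/4$ with $\cos\gamma\le\eta$. Take

$$W=\tfrac12\operatorname{diag}(1-\tan\gamma,\,1+\tan\gamma),\qquad T=I-W,\qquad\alpha_k=1,\qquad r_0=(1,1)^T.$$

Then $M_k=I$. The vector $p=i\sin\gamma\,(e^{-i\gamma},-e^{i\gamma})^T$ satisfies $\|p-r_0\|_2=\cos\gamma\,\|r_0\|_2$, so it obeys (2.1). But $\mathscr Ap$ is a multiple of $(1,-1)^T$ and is orthogonal to $r_0$. If the Galerkin condition in Method 2.1 is replaced by minimization of $\|b-\mathscr Ax\|_2$, the iterate does not move, and the inner solver may return $p$ forever.

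**Example 3** (*See [5, Example 1]*). Let $W=K+\frac{3-\sqrt3}\tau I$ and $T=K+\frac{3+\sqrt3}\tau I$, with $K$ symmetric positive definite and $\tau>0$. The eigenvalues of $W^{-1}T$ lie between $1=\tan\frac\pi4$ and $2+\sqrt3=\tan\frac{5\pi}{12}$. For $\alpha_k=\beta=1/\sqrt3$, assumption (2.3) holds with $\kappa=1$ and $\gamma=\pi/12$. Thus $\theta=1/6$, and GSS halves the error in $O((1-\eta)^{-6/5})$ steps, uniformly in the mesh size and the time step.

## 5. Concluding remarks

We have determined the best constants in the Pythagorean inequality for sectorial matrices. For positive definite $W$ and $T$ and parameters in a fixed compact range, they show that Galerkin scale splitting converges for every inner tolerance below one. They also give the exact order of its worst-case step count and of the restart length it needs.

The exponent $2$ has a practical meaning. Applying the inner solver $O((1-\eta)^{-1})$ times, as iterative refinement, lowers the tolerance to $1/2$. The total number of calls then falls to $O((1-\eta)^{-1}\log(1/\varepsilon))$. Refining the inner solves thus improves the worst-case order for (1.1), which it does not do for Hermitian systems.

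Three limitations remain. The lower bounds in Theorem 2.5 use adversarial inner errors, so a particular inner solver may perform much better. The constants in Theorems 2.3 and 3.2 are not claimed to be optimal. Finally, when no real combination of $W$ and $T$ is definite, Theorem 3.2 assumes stable Galerkin projections, and we do not know how to produce such subspaces cheaply.
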